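# Short proofs of convergence for discrete sliced Wasserstein losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sliced Wasserstein energy $\mathcal E$ of $n$ points in $\mathbb R^d$ is usually replaced by an average $\mathcal E_p$ over $p$ random directions. A theorem of Tanguy, Flamary and Delon states that the critical points of $\mathcal E_p$ nearly solve the fixed-point equation which characterises those of $\mathcal E$. We give a one-page proof based on the scalar Bernstein inequality. The estimate is uniform over all point clouds. Up to logarithms, it lowers the number of directions sufficient for a small precision $\varepsilon$ from $d^3n/\varepsilon^3+d^2n^2/\varepsilon^2$ to $d^2n/\varepsilon^2$. We also derive their three convergence theorems for Stochastic Gradient Descent from one descent inequality, without assuming that the trajectories are bounded.

## 1. Introduction

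Optimal transport on the real line is solved by sorting. The Sliced Wasserstein (SW) distance of Rabin et al. [11] exploits this by comparing measures on $\mathbb R^d$ through their one-dimensional projections. For a point cloud $Y=(y_1,\dots,y_n)^T\in\mathbb R^{n\times d}$, write $\gamma_Y:=\frac1n\sum_k\delta_{y_k}$. Fix a target cloud $Z$, let $P_\theta(x):=\theta^Tx$, and set

$$w_\theta(Y):=\mathrm W_2^2(P_\theta\#\gamma_Y,P_\theta\#\gamma_Z),\qquad \mathcal E(Y):=\int w_\theta(Y)\,\mathrm d\sigma(\theta),\qquad \mathcal E_p(Y):=\frac1p\sum_{i=1}^pw_{\theta_i}(Y).$$

Here $\sigma$ is the uniform probability on $\mathbb S^{d-1}$, and the $\theta_i$ are independent with law $\sigma$.

Bonneel et al. [3] computed the gradient of $\mathcal E$ at clouds of distinct points. Tanguy, Flamary and Delon [14] wrote its vanishing as an equation $Y=\Psi(Y)$. Their main theorem on the two landscapes ([14], Theorem 3.3) states that $Y_p-\Psi(Y_p)\to0$ in probability for any critical points $Y_p$ of $\mathcal E_p$, with an explicit rate.

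Their proof groups the directions according to the target point matched with $y_k$. It separates large groups from small ones, applies a matrix Hoeffding inequality to conditional covariances, and controls an inverse by a Neumann series. It is carried out for a configuration fixed in advance ([14], Theorem A.2). The configuration of $Y_p$ depends on the directions, so a further uniformity argument is needed to apply it to $Y_p$.

Among later works, the closest we know is by Le [9], who proves graphical convergence of subdifferentials of sampled sliced costs, without a rate. Ruan [13] obtains uniform rates for subdifferentials of convex-composite losses through Vapnik–Chervonenkis theory. We know of no other proof of the quantitative theorem of [14].

In this paper, we treat the projected target matched with $y_k$ as a single scalar function of $\theta$. Outside thin bands of the sphere, there are only finitely many such functions, and a union bound concludes. No grouping, matrix concentration or matrix inversion is needed, and uniformity in $Y$ is part of the same argument. The method is classical bracketing ([16], Section 19.2). The stability of sorting outside a small set of directions was already used in [3].

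Section 2 describes the energies through ranks, and Section 3 proves the main theorem. Since [14] also presents its Theorems 4.1–4.3 on Stochastic Gradient Descent (SGD) as main results, we give short proofs of them in Section 4. These proofs are independent of Section 3. No result of [14] is used.

### Notations

- $\|\cdot\|$: Euclidean norm of a vector, Frobenius norm of a matrix
- $\|\cdot\|_{\rm op}$: operator norm
- $X\cdot Y:=\mathrm{Trace}(X^TY)$ and $\|Y\|_{\infty,2}:=\max_k\|y_k\|$
- $c:=\|Z\|_{\infty,2}$
- $\sigma_p:=\frac1p\sum_i\delta_{\theta_i}$, and $\mu[g]:=\int g\,\mathrm d\mu$; by symmetry, $\sigma[\theta\theta^T]=I/d$
- critical point: a point of differentiability with zero gradient
- $\partial_CF$: Clarke sub-differential of $F$

## 2. The Energies $\mathcal E$ and $\mathcal E_p$ and their Matchings

### 2.1. Matching by rank

Let $s_1(\theta)\le\dots\le s_n(\theta)$ be the sorted values of the $\theta^Tz_l$. Let $r_k(Y,\theta)$ be the rank of $\theta^Ty_k$ among the $\theta^Ty_l$, ties being broken by index. Define $f^Y(\theta)\in\mathbb R^n$ by

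$$f_k^Y(\theta):=s_{r_k(Y,\theta)}(\theta).$$

This vector is a rearrangement of $Z\theta$, hence

$$|f_k^Y(\theta)|\le c,\qquad \|f^Y(\theta)\|=\|Z\theta\|.\tag{2.1}$$

Every rearrangement defines a transport plan, and the monotone one is optimal. Therefore, for all clouds $X$ and $Y$,

$$w_\theta(X)\le\tfrac1n\|X\theta-f^Y(\theta)\|^2,\quad\text{with equality if }X=Y.\tag{2.2}$$

### 2.2. The fixed-point map and its empirical counterpart

The rows of $\Psi(Y)$ are given by

$$\Psi(Y)_k:=d\,\sigma[\theta f_k^Y].$$

When the $y_k$ are distinct, splitting the integral according to the matched point $z_l$ gives the expression $\sum_lS^{Y,Z}_{k,l}z_l$ which defines $\Psi$ in [14]. Our rule for ties extends it to all clouds.

Let $q_Y(X)$ be the $\sigma_p$-average of the right-hand side of (2.2). It is a convex quadratic in $X$, whose minimisers $Y^*$ are the solutions of

$$\sigma_p[\theta\theta^T]\,y_k^*=\sigma_p[\theta f_k^Y],\qquad k=1,\dots,n.\tag{2.3}$$

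**Lemma 2.1.** *A critical point $Y$ of $\mathcal E_p$ minimises $q_Y$.*

*Proof.* By (2.2), $q_Y-\mathcal E_p$ is minimal at $Y$. Thus $\nabla q_Y(Y)=\nabla\mathcal E_p(Y)=0$. ∎

## 3. Closeness of the Critical Points of $\mathcal E_p$ and $\mathcal E$

### 3.1. Statement of the result

We assume $c>0$. (If $Z=0$, then $\Psi=0$, and (2.3) gives $Y^*=0$ almost surely once $p\ge d$.)

**Theorem 3.1** (Uniform approximation of the fixed-point map). *Let $0<\varepsilon\le2nc$ and $0<\eta<1$, and assume*

$$p\ \ge\ 60\,dn\,\frac{c(c+\varepsilon)}{\varepsilon^2}\left(d\log\frac{36d^2nc}{\varepsilon}+\log\frac3\eta\right).\tag{3.1}$$

*On an event of probability at least $1-\eta$, every $Y\in\mathbb R^{n\times d}$ and every minimiser $Y^*$ of $q_Y$ satisfy*

$$\|Y^*-\Psi(Y)\|_{\infty,2}\le\varepsilon.$$

*In particular, on this event, every critical point $Y_p$ of $\mathcal E_p$ satisfies $\|Y_p-\Psi(Y_p)\|_{\infty,2}\le\varepsilon$.*

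The next statement contains Theorem 3.3 of [14], including the explicit constants of its Corollary A.1.

**Corollary 3.1.** *For each $p>d$, let $Y_p$ be any critical point of $\mathcal E_p$. Then $Y_p-\Psi(Y_p)\to0$ almost surely. Moreover, for $0<\varepsilon\le\frac43nc$, we have $\|Y_p-\Psi(Y_p)\|_{\infty,2}\le\varepsilon$ with probability at least $1-\eta$ whenever*

$$p\ge\max\left(\frac{4096\,d^3nc^3\log(3dn^2/\eta)}{\varepsilon^3},\ \frac{697\,d^2n^2c^2\log(3d/\eta)}{\varepsilon^2}\right).\tag{3.2}$$

*Proof.* For fixed $\varepsilon$, condition (3.1) holds with $\eta=p^{-2}$ for all large $p$. The Borel–Cantelli lemma gives the convergence. Condition (3.2) implies (3.1), by the arithmetic in Appendix A. ∎

### 3.2. Three standard tools

**Nets** ([19], Lemmas 5.2–5.4). For $0<\delta<\frac12$, there is a set $N\subset\mathbb S^{d-1}$ of at most $(1+2/\delta)^d$ points such that every unit vector is within distance $\delta$ of $N$. Approximating a maximising unit vector shows that, for any vector $x$ and symmetric matrix $S$,

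$$(1-\delta)\|x\|\le\max_{u\in N}u^Tx,\qquad(1-2\delta)\|S\|_{\rm op}\le\max_{u\in N}|u^TSu|.\tag{3.3}$$

**Bernstein's inequality** ([4], (2.10)). If the $X_i$ are i.i.d. with $|X_i|\le b$ and $\mathbb EX_i^2\le v$, then for $t>0$,

$$\mathbb P\Big(\frac1p\sum_{i=1}^pX_i-\mathbb EX_1\ge t\Big)\le\exp\left(-\frac{pt^2}{2(v+bt/3)}\right).$$

Write $\Delta[g]:=d\,(\sigma_p[g]-\sigma[g])$. If $|g(\theta)|\le|u^T\theta|$ for a fixed unit vector $u$, we may take $X_i=d\,g(\theta_i)$ and $b=v=d$. This gives

$$\mathbb P(\Delta[g]\ge t)\le\exp\left(-\frac{pt^2}{2d(1+t/3)}\right).\tag{3.4}$$

**Lemma 3.1** (Measure of a band). *For a unit vector $v$, we have $\sigma\{|\theta^Tv|\le\delta\}\le d\delta$.*

*Proof.* Let $D$ be the unit ball of $v^\perp$, of $(d-1)$-dimensional volume $|D|$. The segments joining the origin to the band lie in the cylinder $D+[-\delta,\delta]v$, of volume $2\delta|D|$. The unit ball contains the double cone with base $D$ and apexes $\pm v$, of volume $2|D|/d$. The measure of the band is at most the ratio of these two volumes. ∎

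### 3.3. Proof of Theorem 3.1

By scaling, assume $c=1$. Put

$$\delta:=\frac{\varepsilon}{12d^2n}\le\frac16,\qquad M:=(3/\delta)^d,\qquad\Lambda:=\log\frac{3M}\eta .$$

Fix a net $N$ as above, so that $\#N+1\le M$. Condition (3.1) reads $p\ge60dn(1+\varepsilon)\Lambda/\varepsilon^2$.

— *Step 1: Reducing to finitely many functions.*

Fix $Y$ and $k$. For each $l$ with $y_l\ne y_k$, choose $v_l\in N$ within $\delta$ of $(y_k-y_l)/\|y_k-y_l\|$. Let $B$ be the union of the bands $\{|\theta^Tv_l|\le\delta\}$. By Lemma 3.1, $\sigma(B)\le nd\delta=\varepsilon/(12d)$.

For $\theta\notin B$, each of these $\theta^T(y_k-y_l)$ is non-zero and has the sign of $\theta^Tv_l$. Hence

$$r_k(Y,\theta)=j+\#\{l:\theta^Tv_l>0\},\qquad\text{where }j:=\#\{l\le k:y_l=y_k\}.\tag{3.5}$$

For $u\in N$, define

$$g(\theta):=\begin{cases}(u^T\theta)f_k^Y(\theta)&\text{if }\theta\notin B,\\ |u^T\theta|&\text{if }\theta\in B.\end{cases}$$

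By (3.5), $g$ is determined by $u$, by $j\in\{1,\dots,n\}$, and by a list of at most $n-1$ points of $N$. As $Y$, $k$ and $u$ vary, $g$ therefore ranges over a deterministic family $\mathcal G$ of at most $nM^n$ functions.

Since $|f_k^Y|\le1$, we have $|g|\le|u^T\theta|$ and $g-2\cdot\mathbf 1_B\le(u^T\theta)f_k^Y\le g$. Consequently,

$$u^T\Delta[\theta f_k^Y]\le\Delta[g]+2d\,\sigma(B)\le\Delta[g]+\varepsilon/6.\tag{3.6}$$

— *Step 2: The union bound.*

Consider the event on which

$$\Delta[g]\le\frac\varepsilon4\ \text{ for all }g\in\mathcal G,\qquad\Delta[\pm(u^T\theta)^2]\le\frac{\varepsilon}{3(\varepsilon+\sqrt n)}\ \text{ for all }u\in N.$$

Inequality (3.4) applies to each of these functions. For the two thresholds, the quantity $pt^2/(2d(1+t/3))$ is at least, respectively,

$$\frac{p\varepsilon^2}{32d(1+\varepsilon)}\ge n\Lambda\qquad\text{and}\qquad\frac{p\varepsilon^2}{20d(\varepsilon+\sqrt n)^2}\ge\Lambda.$$

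The last inequality uses $(\varepsilon+\sqrt n)^2\le(\varepsilon+1)(\varepsilon+n)\le3n(1+\varepsilon)$. The event thus fails with probability at most

$$nM^ne^{-n\Lambda}+2Me^{-\Lambda}=n(\eta/3)^n+2\eta/3\le\eta.$$

On this event, (3.3) and (3.6) give, for all $Y$ and $k$,

$$\|\Delta[\theta f_k^Y]\|\le\frac65\Big(\frac\varepsilon4+\frac\varepsilon6\Big)=\frac\varepsilon2,\qquad\|\Delta[\theta\theta^T]\|_{\rm op}\le\frac{\varepsilon}{2(\varepsilon+\sqrt n)}.\tag{3.7}$$

— *Step 3: Conclusion.*

Write $\psi:=\Psi(Y)_k$. By (2.1), $\sigma[(f_k^Y)^2]\le\sigma[\|Z\theta\|^2]\le n/d$. The Cauchy–Schwarz inequality then gives $\|\psi\|^2=d\,\sigma[(\theta^T\psi)f_k^Y]\le\sqrt n\,\|\psi\|$, so $\|\psi\|\le\sqrt n$.

Equation (2.3) can be rewritten as

$$y_k^*-\psi=\Delta[\theta f_k^Y]-\Delta[\theta\theta^T]\,y_k^*.$$

By (3.7), the error $\rho:=\|y_k^*-\psi\|$ satisfies

$$\rho\le\frac\varepsilon2+\frac\varepsilon2\cdot\frac{\rho+\sqrt n}{\varepsilon+\sqrt n}.$$

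If $\rho>\varepsilon$, the last fraction is at most $\rho/\varepsilon$. Then $\rho\le(\varepsilon+\rho)/2<\rho$, which is impossible. Hence $\rho\le\varepsilon$. For a critical point, Lemma 2.1 allows us to take $Y^*=Y=Y_p$. ∎

## 4. Stochastic Gradient Descent on $\mathcal E$ and $\mathcal E_p$

The SGD theorems of [14] are obtained from the general non-smooth theories of Bianchi et al. [2] and Davis et al. [6]. Semi-concavity enters there to establish a chain rule. Here we use it directly as a descent inequality, after which the arguments for smooth SGD apply (see Bertsekas and Tsitsiklis [1], and Kushner and Yin [8]).

This use of semi-concavity has precedents. Vauthier et al. [18] prove a descent lemma for deterministic gradient descent on SW, and Vauthier [17] builds on it to show convergence of those iterates. For absolutely continuous measures, Li and Moosmüller [10] combine a recursion like (4.5) with the Robbins–Siegmund theorem. Thurin et al. [15] develop this approach, and remark that their bounds on gradient norms could be extended to discrete measures. The Lyapunov function $\|\cdot\|^2$ below is the one chosen in [14].

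### 4.1. Framework and descent inequality

Let $\mu$ be a probability on $\mathbb S^{d-1}$ with $\mu[\theta\theta^T]\succeq\lambda I$ for some $\lambda>0$, and let $F(Y):=\mu[w_\theta(Y)]$. This covers $F=\mathcal E$. It also covers $F=\mathcal E_p$ for fixed directions spanning $\mathbb R^d$, as assumed in [14]. Set

$$\varphi(Y,\theta):=\tfrac2n\big(Y\theta-f^Y(\theta)\big)\theta^T,\qquad G(Y):=\mu[\varphi(Y,\cdot)],\qquad\mathcal Z:=\{Y:0\in\partial_CF(Y)\}.$$

In this section, ties may be broken by any measurable rule. The scheme with steps $\alpha_t\ge0$ and noise level $a\ge0$ is

$$Y^{(t+1)}=Y^{(t)}-\alpha_t\varphi(Y^{(t)},\theta^{(t+1)})+\alpha_ta\,\xi^{(t+1)}.\tag{4.1}$$

The variables $Y^{(0)}$, $\theta^{(t)}\sim\mu$ and $\xi^{(t)}\sim\mathcal N(0,I_{nd})$ are independent, and the law of $Y^{(0)}$ is arbitrary.

By (2.2), $\|\varphi(Y,\theta)\|^2=\frac4nw_\theta(Y)$. Together with (2.1) and Jensen's inequality, this gives

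$$\lambda\|Y\|-\|Z\|\le\tfrac n2\|G(Y)\|\le\sqrt{nF(Y)}\le\|Y\|+\|Z\|.\tag{4.2}$$

**Lemma 4.1** (Descent inequality). *For all $Y$ and $H$,*

$$F(Y+H)\le F(Y)+G(Y)\cdot H+\tfrac1n\|H\|^2.\tag{4.3}$$

*The function $F$ is locally Lipschitz, and*

$$\Gamma\in\partial_CF(Y)\iff\forall H,\ \ F(Y+H)\le F(Y)+\Gamma\cdot H+\tfrac1n\|H\|^2.\tag{4.4}$$

*The set $\mathcal Z$ is closed, and $G(Y_j)\to0$ implies $\mathrm{dist}(Y_j,\mathcal Z)\to0$.*

*Proof.* Take $X=Y+H$ in (2.2), expand the square and integrate to obtain (4.3). Thus $F-\frac1n\|\cdot\|^2$ has a super-gradient everywhere, so it is concave and locally Lipschitz.

The Clarke sub-differential of a concave function is its set of super-gradients, and adding a $C^1$ function translates this set by the gradient ([5], Proposition 2.2.7 and Section 2.3). This proves (4.4), and shows that $\mathcal Z$ is closed.

If $G(Y_j)\to0$, then $(Y_j)$ is bounded by (4.2). Passing to the limit in (4.3) shows that all its limit points belong to $\mathcal Z$. ∎

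**Lemma 4.2** (One step). *Let $Y^+$ be the result of one step of size $\alpha$ from a fixed $Y$. Then*

$$\mathbb EF(Y^+)\le\Big(1+\frac{4\alpha^2}{n^2}\Big)F(Y)+\alpha^2a^2d-\alpha\|G(Y)\|^2.\tag{4.5}$$

*If $\beta:=2\alpha/n\le1$, then for every $\theta$,*

$$\|Y-\alpha\varphi(Y,\theta)\|^2\le\|Y\|^2-\beta\|Y\theta\|^2+\beta\|Z\|^2.\tag{4.6}$$

*Proof.* The increment $H=Y^+-Y$ has mean $-\alpha G(Y)$ and satisfies $\mathbb E\|H\|^2=\alpha^2(\frac4nF(Y)+a^2nd)$. So (4.5) follows from (4.3).

The left-hand side of (4.6) equals $\|Y\|^2-\|Y\theta\|^2+\|(1-\beta)Y\theta+\beta f^Y(\theta)\|^2$. Convexity of $\|\cdot\|^2$ and (2.1) give the bound. ∎

### 4.2. Convergence of interpolated schemes

Take $a=0$ and a constant step $\alpha$. Let $Y_\alpha$ be the piecewise affine curve with $Y_\alpha(t\alpha)=Y^{(t)}$. Locally uniform convergence of curves is metrised by

$$d_c(X,X'):=\sum_{k\ge1}2^{-k}\min\Big(1,\max_{[0,k]}\|X-X'\|_{\infty,2}\Big).$$

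For a compact set $\mathcal K$, let $S(\mathcal K)$ be the set of locally absolutely continuous curves with $X(0)\in\mathcal K$ and $\dot X\in-\partial_CF(X)$ almost everywhere.

**Theorem 4.1** ([14], Theorem 4.1). *If $Y^{(0)}\in\mathcal K$ almost surely, then $d_c(Y_\alpha,S(\mathcal K))\to0$ in probability as $\alpha\to0$.*

The hypothesis on $Y^{(0)}$ is implicit in [14]. It is necessary, as one sees at time $0$.

*Proof.* Use the same initial point and directions for all $\alpha\le n/2$, and fix $T>0$. By (4.6), $\|Y^{(t)}\|^2\le\|Y^{(0)}\|^2+2T\|Z\|^2/n$ when $t\alpha\le T$. At these iterates $\|\varphi\|$ is thus bounded by a deterministic constant $C_T$, and $Y_\alpha$ is $C_T$-Lipschitz on $[0,T]$. Put

$$R_\alpha(s):=Y_\alpha(s)-Y^{(0)}+\int_0^sG(Y^{(\lfloor r/\alpha\rfloor)})\,\mathrm dr.$$

This curve is the affine interpolation of a martingale whose increments, up to time $T$, have norm at most $2C_T\alpha$. Doob's $L^2$ inequality gives $\mathbb E\max_{[0,T]}\|R_\alpha\|^2\le16C_T^2\alpha(T+\alpha)$.

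Every sequence $\alpha\to0$ therefore has a subsequence along which $R_\alpha\to0$ locally uniformly, almost surely. Fix such a subsequence and such an outcome. By the Arzelà–Ascoli theorem, it suffices to show that every limit point $X$ of $(Y_\alpha)$ belongs to $S(\mathcal K)$.

Such an $X$ is locally Lipschitz and starts in $\mathcal K$. Apply (4.3) at $Y^{(\lfloor r/\alpha\rfloor)}$, integrate over $r\in[s,s+h]$ and pass to the limit. For all $H$, we obtain

$$\int_s^{s+h}\big(F(X(r)+H)-F(X(r))\big)\,\mathrm dr\le\big(X(s)-X(s+h)\big)\cdot H+\frac hn\|H\|^2.$$

Divide by $h$ and let $h\to0$. By (4.4), $-\dot X(s)\in\partial_CF(X(s))$ wherever $X$ is differentiable. ∎

### 4.3. Convergence of noised schemes

We use Harris' theorem in the following form [7]. Let $P$ be a Markov kernel and $V\ge0$ a measurable function with $PV\le\gamma V+K$, where $0<\gamma<1$. Suppose that for each $R$, the measures $P(Y,\cdot)$ with $V(Y)\le R$ dominate a common non-zero measure. Then $P$ has an invariant probability $\pi$ with $\pi[V]<\infty$, and the law of the chain converges to $\pi$ in total variation from any initial law.

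**Theorem 4.2** ([14], Theorem 4.2, with a rate). *Let $a>0$ and $\varepsilon>0$. There is a constant $C$ such that, for every constant step $0<\alpha<n/2$,*

$$\lim_{t\to\infty}\mathbb P\big(\mathrm{dist}(Y^{(t)},\mathcal Z)>\varepsilon\big)\le C\alpha.$$

*Proof.* Let $P$ be the kernel of (4.1) and $V:=\|\cdot\|^2$. By (4.6),

$$PV\le(1-\beta\lambda)V+\beta\|Z\|^2+\alpha^2a^2nd.$$

For $Y$ in a bounded set, $P(Y,\cdot)$ is a mixture of Gaussians with covariance $\alpha^2a^2I$ and bounded means. Its density is therefore bounded below on the unit ball by a positive constant, and Harris' theorem applies.

Integrating the last display against $\pi$ gives $\lambda\,\pi[V]\le\|Z\|^2+\alpha a^2n^2d/2$. By (4.2), $\pi[F]$ is then bounded independently of $\alpha$. Integrating (4.5) against $\pi$ gives

$$\pi[\|G\|^2]\le\alpha\big(4\pi[F]/n^2+a^2d\big)\le C'\alpha.$$

By Lemma 4.1, there is $m>0$ such that $\|G\|\ge m$ on $\{\mathrm{dist}(\cdot,\mathcal Z)>\varepsilon\}$. This set therefore has $\pi$-measure at most $C'\alpha/m^2$. ∎

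### 4.4. Decreasing learning rates

We recall the Robbins–Siegmund theorem [12]. Let $U_t,D_t\ge0$ be adapted to a filtration $(\mathcal F_t)$, with $\mathbb E[U_{t+1}\mid\mathcal F_t]\le(1+b_t)U_t+b'_t-D_t$ for summable sequences $b_t,b'_t\ge0$. Then, almost surely, $U_t$ has a finite limit and $\sum D_t<\infty$.

**Theorem 4.3** ([14], Theorem 4.3, without the boundedness assumption). *Let $a\ge0$, $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$. Almost surely, $(Y^{(t)})$ is bounded, $F(Y^{(t)})$ converges, and every limit point of $(Y^{(t)})$ belongs to $\mathcal Z$.*

*Proof.* By conditioning, assume that $Y^{(0)}$ is deterministic. By (4.5) and the Robbins–Siegmund theorem, almost surely $F(Y^{(t)})$ converges and

$$\rho_t:=\sum_{s\ge t}\alpha_s\|G(Y^{(s)})\|^2\longrightarrow0.$$

Boundedness follows from (4.2).

Taking expectations in (4.5) also gives $\sup_t\mathbb EF(Y^{(t)})<\infty$. The martingale $R_t:=Y^{(t)}+\sum_{s<t}\alpha_sG(Y^{(s)})$ thus has increments with second moment $O(\alpha_t^2)$. It is bounded in $L^2$, so it converges almost surely.

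Given $t$, let $t'\ge t$ be the first index with $\sum_{s=t}^{t'}\alpha_s\ge1$. Let $\tau$ minimise $\|G(Y^{(s)})\|$ over $t\le s\le t'$. Then $\|G(Y^{(\tau)})\|^2\le\rho_t$. Since $\sum_{s=t}^{\tau-1}\alpha_s<1$, the Cauchy–Schwarz inequality gives

$$\|Y^{(\tau)}-Y^{(t)}\|\le\sqrt{\rho_t}+\|R_\tau-R_t\|\xrightarrow[t\to\infty]{}0.$$

By Lemma 4.1, $\mathrm{dist}(Y^{(\tau)},\mathcal Z)\to0$. Hence $\mathrm{dist}(Y^{(t)},\mathcal Z)\to0$, and we conclude because $\mathcal Z$ is closed. ∎

## 5. Conclusion and Outlook

Both parts of this paper start from inequality (2.2): freezing the matching gives a quadratic which touches the energy from above. For critical points, this leaves a linear equation, whose coefficients concentrate uniformly because a rank is a count of half-spaces. For SGD, it provides the descent inequality on which the smooth theory rests.

We do not claim that the factor $d^2n$ in (3.1) is optimal. Like the original theorem, Theorem 3.1 bounds the residual $Y_p-\Psi(Y_p)$. For $\mu=\sigma$ we have $G(Y)=\frac2{nd}(Y-\Psi(Y))$, so Lemma 4.1 shows that $Y_p$ approaches the set of Clarke critical points of $\mathcal E$ almost surely. Our argument gives no rate for that distance.

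## Appendix A. Comparison of the Conditions on $p$

We check that (3.2) implies (3.1) when $\varepsilon\le\frac43nc$. By scaling, take $c=1$. Put $L:=\log(3d/\eta)\ge1$ and $x:=n/\varepsilon\ge\frac34$. The bracket in (3.1) is at most $d(\log(4x)+3L)$. We use the inequality $\log(4y)\le\frac32y$, valid for all $y>0$.

If $\varepsilon\le1$, the right-hand side of (3.1) is at most

$$\frac{120d^2n}{\varepsilon^2}\Big(\frac3{2\varepsilon}+\log n+3L\Big)\le\frac{540\,d^2n\log(3dn^2/\eta)}{\varepsilon^3},$$

which is smaller than the first term of (3.2).

If $\varepsilon\ge1$, it is at most

$$120d^2x\Big(\frac32x+3L\Big)\le660\,d^2x^2L,$$

which is smaller than the second term of (3.2). ∎
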